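\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\av}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Spectral gap and balanced growth on networks]{The sharp spectral gap for balanced growth in the state-constrained AK model on networks of identical locations}
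\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the AK growth model on a weighted graph, with non-negativity constraints on capital. If the constraints are relaxed, detrended capital converges to a steady state as soon as the spectral gap $a$ of the network exceeds the consumption rate $\kappa$. We show that this criterion fails for the constrained problem when the relative risk aversion $\gamma$ is larger than $3$. On networks of identical locations, the condition $a\geq\max\{1,(\gamma-1)^2/4\}\,\kappa$ forces every balanced optimal path to follow the explicit consumption rule of the relaxed problem. For every smaller constant, we construct such a network with a balanced optimal path that grows faster and leaves some locations without capital. If $\gamma\leq2$ or $\gamma\geq3.39$, the same condition, with strict inequality, implies that all optimal paths of finite value converge, and it is again sharp. For the remaining $\gamma$ we determine the threshold for convergence up to a factor $4/3$.
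\end{abstract}

\maketitle

\noindent\emph{Key words}: Optimal control with state constraints; Spatial AK model; Graphs and networks; Spectral gap; Balanced growth; Stroock--Varopoulos inequality.

\medskip
\noindent\emph{AMS 2020:} 05C50, 34H05, 49K15, 91B62.

\tableofcontents

\section{Introduction}

\subsection{Motivation of the paper}
Spatial AK models are usually solved in two steps. The requirement that capital be non-negative at each location is first replaced by a single aggregate constraint, which leads to an explicit solution. One then asks whether this solution satisfies the original constraints. On the circle and on manifolds, the first step shows that detrended capital converges under a spectral gap condition; see Boucekkine, Camacho and Fabbri~\cite{BCF}, Fabbri~\cite{F16}, and Boucekkine et al.~\cite{BFFG}. The second step is delicate. Calvia, Federico and Gozzi~\cite{CFG} carried it out for initial data close to the steady state, and Ricci~\cite{Ricci} showed that it fails for some non-negative data.

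Calvia, Gozzi, Leocata, Papayiannis, Xepapadeas and Yannacopoulos~\cite{CGL} introduced the network version of the model. Let $\lambda_0>\lambda_1$ be the two largest eigenvalues of the matrix describing production and capital mobility, and let $g$ be the growth rate of the explicit solution. By~\cite[Theorem~5.12]{CGL}, the explicit path converges, after detrending, if $g>\lambda_1$. In terms of the \emph{spectral gap} $a=\lambda_0-\lambda_1$ and the \emph{consumption rate} $\kappa=\lambda_0-g$, this condition reads
\begin{equation}\label{eq:gap}
a>\kappa .
\end{equation}
By~\cite[Theorem~5.7]{CGL}, the explicit path is admissible for all endowments if and only if every graph weight $w_{ij}$ is at least a certain positive number $f_{ij}$. In particular, the graph must be complete. The cases in which the constraints bind are left open in~\cite[Remark~5.10]{CGL}. Later work on related network models meets the same limitation. For instance, de Feo et al.~\cite[Propositions~2 and~3]{DFFF} obtain admissibility either near the steady state or under an entrywise lower bound on the weights.

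It is natural to expect that the entrywise condition only concerns the transition, and that~\eqref{eq:gap} alone governs the long run. Indeed, \eqref{eq:gap} says that diffusion removes inequalities faster than capital is consumed. Our purpose is to determine how far this is true.

\subsection{Main contributions of the paper}
We consider identical locations, i.e., equal productivities and equal welfare weights, on an arbitrary connected weighted graph. The positive results hold under the weaker Assumption~\ref{ass:main}. Optimal paths are always understood to have finite value. Let $\gamma>0$ be the relative risk aversion, and set
\begin{equation}\label{eq:Theta}
\Theta(\gamma)\coloneqq\max\Big\{1,\frac{(\gamma-1)^2}{4}\Big\},\qquad
\Theta^*(\gamma)\coloneqq
\begin{dcases}
1,&\gamma\leq2,\\
\max\Big\{\frac{(\gamma+1)^2}{4\gamma},\frac{(\gamma-1)^2}{4}\Big\},&\gamma>2.
\end{dcases}
\end{equation}
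\begin{enumerate}[label=(\roman*)]
\item For every $a_0<\Theta(\gamma)\kappa$ we construct a network with $a\geq a_0$ and a balanced optimal path that grows faster than $g$ and leaves some nodes without capital forever (Theorem~\ref{th:example}). This path is reached from some strictly positive endowment.
\item If $a\geq\Theta(\gamma)\kappa$, every balanced optimal path grows at rate $g$ and follows the explicit consumption rule (Theorem~\ref{th:balanced}). Thus the constant in~(i) is the best possible, for every $\gamma$.
\item If $a>\Theta^*(\gamma)\kappa$, every optimal path follows the explicit rule after a finite time and converges, after detrending, to a steady state (Theorem~\ref{th:conv}). We have $\Theta^*=\Theta$ for $\gamma\leq2$ and for $\gamma\geq3.39$, and $\Theta^*\leq\frac43\Theta$ for all $\gamma$.
\end{enumerate}

Our main result is the construction in~(i). It shows that~\eqref{eq:gap} does not determine the long run of the constrained economy when $\gamma>3$, and that the ratio $a/\kappa$ needed grows quadratically in $\gamma$. In the other direction, (iii) shows that~\eqref{eq:gap} does suffice for $\gamma\leq 2$, however sparse the graph. We know of no earlier convergence result for this model that allows for both arbitrary endowments and graphs that are not complete. For $2<\gamma<3.39$ our results do not, in general, identify the exact threshold for convergence; see Remark~\ref{rem:window}.

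The constant $(\gamma-1)^2/4$ comes from the Stroock--Varopoulos inequality~\cite{Stroock,Varopoulos}, which we apply with exponents of opposite signs, as is done for reverse hypercontractivity in~\cite{MOS}. In~(ii) we also use the iteration by which Aida and Stroock~\cite{AS} derive moment bounds from a Poincar\'e inequality. The networks in~(i) are modeled on the radial part of a homogeneous tree. They exploit the dependence on $p$ of the $\mathrm L^p$ spectrum under exponential volume growth, which is well known for hyperbolic spaces~\cite{DST}.

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:estimates} contains the optimality conditions and the basic estimates. Points~(ii), (i) and~(iii) are proved in Sections~\ref{sec:balanced}, \ref{sec:example} and~\ref{sec:conv}, respectively.

\subsection{Notation}
The non-negative and the strictly positive orthants are $\R^n_+$ and $\R^n_{++}$, and $\one=(1,\dots,1)$. Products, powers and inequalities of vectors are meant componentwise. For a probability vector $\pi$, fixed in Section~\ref{sec:problem}, we write
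\[
\av{z}=\sum_i\pi_iz_i,\qquad \av{y,z}=\av{yz},\qquad \norm z^2=\av{z^2},\qquad \Var z=\norm z^2-\av z^2 .
\]
For $z\neq0$ we put $\hat z=z/\norm z$ and $D(z)=\Var z/\norm z^2=1-\av{\hat z}^2$.

\section{The optimal control problem}\label{sec:problem}
Consider a connected graph on $n\geq2$ nodes with weights $w_{ij}=w_{ji}\geq0$, and let $[Lz]_i=\sum_jw_{ij}(z_j-z_i)$. Let $A=\mathrm{diag}(A_1,\dots,A_n)$, with $A_i>0$, and let $p_i,\rho,\gamma>0$. Put $u(s)=s^{1-\gamma}/(1-\gamma)$ if $\gamma\neq1$, and $u(s)=\log s$ if $\gamma=1$. Given $K(0)\in\R^n_+$, the problem of~\cite[Section~5]{CGL} is to maximize
\begin{equation}\label{eq:pb}
\int_0^\infty\de^{-\rho t}\sum_ip_iu(C_i(t))\,\dd t
\quad\text{subject to}\quad K'=(L+A)K-C,\quad C\geq0,\quad K\geq0,
\end{equation}
over locally integrable controls $C$.

Let $\lambda_0>\lambda_1$ be the two largest eigenvalues of $L+A$. Let $b\in\R^n_{++}$ be the eigenvector of $\lambda_0$ with $\sum_ib_i^2=1$. We set
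\[
g=\frac{\lambda_0-\rho}{\gamma},\qquad \kappa=\lambda_0-g=\frac{\rho-\lambda_0(1-\gamma)}{\gamma},\qquad a=\lambda_0-\lambda_1,\qquad \nu=\frac{\gamma-1}{2}.
\]
Unless otherwise stated, we make the following assumption.

\begin{assumption}\label{ass:main}
\mbox{}
\begin{enumerate}[label=(\roman*)]
\item $\rho>\lambda_0(1-\gamma)$, i.e., $\kappa>0$.
\item\label{ass:p} $p$ is proportional to $b^{1+\gamma}$.
\end{enumerate}
\end{assumption}

We say that the locations are \emph{identical} if $A_i=\bar A$ and $p_i=1$ for all $i$. Then $b$ is constant, \ref{ass:p} holds, $\lambda_0=\bar A$, and $a$ is the smallest positive eigenvalue of $-L$.

Let us write $K=\de^{gt}bx$, $C=\de^{gt}bc$ and $\pi=b^2$. Since $\rho-(1-\gamma)g=\kappa$, problem~\eqref{eq:pb} is equivalent to maximizing
\begin{equation}\label{eq:pb2}
J(c)=\int_0^\infty\de^{-\kappa t}\av{u(c(t))}\,\dd t
\quad\text{subject to}\quad x'=(\Delta+\kappa)x-c,\quad c\geq0,\quad x\geq0,
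\end{equation}
where $[\Delta z]_i=\sum_jw_{ij}(b_j/b_i)(z_j-z_i)$. For identical locations, $\Delta=L$. The operator $\Delta$ is similar to $L+A-\lambda_0$ and self-adjoint for $\av{\cdot,\cdot}$. For $t>0$, the matrix $\de^{t\Delta}$ has strictly positive entries, fixes $\one$, and preserves $\av\cdot$. Moreover,
\begin{equation}\label{eq:poincare}
\cE(y,z)\coloneqq-\av{y,\Delta z}=\frac12\sum_{i,j}w_{ij}b_ib_j(y_i-y_j)(z_i-z_j),\qquad \cE(z,z)\geq a\Var z .
\end{equation}
Throughout, $m(t)=\av{x(t)}$. From $m'=\kappa m-\av c$ and $m\geq0$ we get the budget constraint
\begin{equation}\label{eq:budget}
\int_t^\infty\de^{-\kappa(s-t)}\av{c(s)}\,\dd s\leq m(t).
\end{equation}
In particular, $J$ is well defined with values in $[-\infty,+\infty)$.

\begin{definition}
An \emph{optimal path} is an admissible pair $(x,c)$, with $x(0)\neq0$ and $J(c)>-\infty$, that maximizes $J$ for its initial state. It is \emph{balanced}, with growth rate $g+\sigma$, if $x(t)=\de^{\sigma t}x(0)$ for all $t\geq0$.
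\end{definition}

By strict concavity, at most one optimal path starts from a given state. For existence, which our proofs do not use, see~\cite[Proposition~3.3]{CGL}. In the present variables, the \emph{explicit rule} of~\cite[Theorem~5.7]{CGL} is $c=\kappa m\one$. Under this rule $m$ is constant and
\begin{equation}\label{eq:explicit}
x(t)=m\one+\de^{t(\Delta+\kappa)}(x(0)-m\one).
\end{equation}

\begin{remark}
Some condition like Assumption~\ref{ass:main}-\ref{ass:p} is needed for a threshold independent of $n$. Take $A_i=\bar A$ and $w_{ij}=a/n$, with $\kappa<a<n\kappa$. The steady state of~\cite[Theorem~5.12]{CGL} is a positive multiple of $(L+\kappa)^{-1}p^{1/\gamma}$. As $p\to(1,0,\dots,0)$, the first entry of this vector tends to $\frac1{n\kappa}-\frac{n-1}{n(a-\kappa)}<0$. For such $p$, no admissible path can converge to that steady state.
\end{remark}

\section{Optimality conditions and properties of optimal paths}\label{sec:estimates}
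We write $P=c^{-\gamma}$ for the vector of marginal utilities. The following necessary conditions are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:nec}
Let $(x,c)$ be an optimal path. After a modification on a null set, $P$ maps $(0,\infty)$ into $\R^n_{++}$, is right-continuous and locally of bounded variation, and satisfies
\begin{gather}
P(s)\geq\de^{(t-s)\Delta}P(t),\qquad 0<s<t,\label{eq:super}\\
\av{P(t),x(t)}=Y(t)\coloneqq\int_t^\infty\de^{-\kappa(s-t)}\av{c(s)^{1-\gamma}}\,\dd s<\infty,\qquad\text{for a.e. }t>0.\label{eq:Y}
\end{gather}
\end{proposition}

The sufficient conditions are the usual ones for concave problems.

\begin{lemma}\label{lem:suff}
Let $(x,c)$ be admissible, with $c(t)\in\R^n_{++}$, $J(c)$ finite, and $P$ locally Lipschitz on $[0,\infty)$. Suppose that $\mu\coloneqq-P'-\Delta P$ satisfies $\mu\geq0$ and $\av{\mu,x}=0$ a.e., and that $\de^{-\kappa t}\av{P(t),x(t)}\to0$. Then $(x,c)$ is optimal. In particular, \eqref{eq:explicit} is optimal whenever it stays in $\R^n_+\setminus\{0\}$.
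\end{lemma}

\begin{proof}
Let $(\tilde x,\tilde c)$ be admissible, with $\tilde x(0)=x(0)$. The derivative of $\de^{-\kappa t}\av{P,\tilde x}$ is $-\de^{-\kappa t}(\av{\mu,\tilde x}+\av{P,\tilde c})$. Hence $\int_0^\infty\de^{-\kappa t}\av{P,\tilde c}\,\dd t\leq\av{P(0),x(0)}$, with equality for $\tilde c=c$. It remains to integrate the inequality $u(\tilde c)\leq u(c)+P(\tilde c-c)$.
\end{proof}

Along an optimal path we set $X=\norm x$ and, for $\theta\neq0$, $N_\theta=\av{c^\theta}^{1/\theta}$. The next lemma says that dispersion of consumption forces $N_\theta$ to grow, while dispersion of capital slows down $X$.

\begin{lemma}\label{lem:est}
Let $(x,c)$ be an optimal path.
\begin{enumerate}[label=(\roman*)]
\item For $\theta>-\gamma$, $\theta\neq0$, the function $N_\theta$ is non-decreasing on $(0,\infty)$ and
\begin{equation}\label{eq:N}
\frac{N_\theta'}{N_\theta}\geq\frac{4a(\gamma+\theta)}{\theta^2}\,D(c^{\theta/2})\qquad\text{a.e.}
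\end{equation}
\item We have $N_1\leq\kappa m\leq\kappa X$, and $m$ is positive and non-decreasing.
\item Almost everywhere,
\begin{equation}\label{eq:X}
\frac{X'}{X}\leq\kappa-aD(x)-\frac{\av{c,x}}{X^2},\qquad\qquad \av{c,x}^\gamma\,Y\geq m^{1+\gamma}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $P\mapsto P^{-\theta/\gamma}$ is decreasing and convex if $\theta>0$, and increasing and concave if $-\gamma<\theta<0$. In both cases, \eqref{eq:super} and Jensen's inequality give $N_\theta(s)\leq N_\theta(t)$.

Where $P$ is differentiable, \eqref{eq:super} yields $P'\leq-\Delta P$. Therefore
\[
\frac1\theta\frac{\dd}{\dd t}\av{c^\theta}=-\frac1\gamma\av{c^{\theta+\gamma},P'}\geq-\frac1\gamma\,\cE(c^{\theta+\gamma},c^{-\gamma}).
\]
For $0<y\leq z$, the Cauchy--Schwarz inequality gives the Stroock--Varopoulos bound
\[
\frac{(z^{\theta+\gamma}-y^{\theta+\gamma})(y^{-\gamma}-z^{-\gamma})}{\gamma(\theta+\gamma)}
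=\int_y^zs^{\theta+\gamma-1}\dd s\int_y^zs^{-\gamma-1}\dd s\geq\frac4{\theta^2}\big(z^{\theta/2}-y^{\theta/2}\big)^2 .
\]
Summing over the edges and using~\eqref{eq:poincare} for $c^{\theta/2}$, we obtain~\eqref{eq:N}.

(ii) Since $N_1=\av c$ is non-decreasing, \eqref{eq:budget} gives $N_1\leq\kappa m$. Hence $m'\geq0$.

(iii) The first inequality follows from $XX'=\kappa X^2-\cE(x,x)-\av{c,x}$. The second follows from~\eqref{eq:Y} and Jensen's inequality for $s\mapsto s^{-\gamma}$ under the probability $\pi x/m$.
\end{proof}

\section{Balanced growth above the threshold}\label{sec:balanced}

\begin{theorem}\label{th:balanced}
Suppose that Assumption~\ref{ass:main} holds and that $a\geq\Theta(\gamma)\kappa$. Then every balanced optimal path has growth rate $g$ and follows the explicit rule. If moreover $a>\kappa$, then $K(0)$ is a multiple of $b$.
\end{theorem}

\begin{proof}
Write the path as $(\de^{\sigma t}k,\de^{\sigma t}c)$, where now $c=(\Delta+\kappa-\sigma)k\in\R^n_{++}$ is a fixed vector. Since $N_1$ is non-decreasing and $\av c=(\kappa-\sigma)\av k$, we have $0\leq\sigma<\kappa$. If $\sigma=0$, then $c$ is constant by~\eqref{eq:N}, so that $c=\kappa\av k\one$ and $(\Delta+\kappa)(k-\av k\one)=0$. This gives both assertions. We therefore suppose that $\tau\coloneqq\sigma/\kappa\in(0,1)$ and look for a contradiction.

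\emph{Step 1: a lower bound on the dispersion of consumption.} By~\eqref{eq:X} and $a\geq\kappa$,
\[
\av{c,k}\leq(\kappa-\sigma)\norm k^2-a\Var k\leq(\kappa-\sigma)\av k^2 .
\]
Also $Y(0)=\av{c^{1-\gamma}}/(\kappa+2\nu\sigma)$. The second inequality in~\eqref{eq:X} then gives
\begin{equation}\label{eq:Hlow}
H\coloneqq\av{c^{1-\gamma}}\av c^{\gamma-1}\geq\frac{1+2\nu\tau}{1-\tau}>1 .
\end{equation}
If $\gamma\leq1$, this contradicts Jensen's inequality. From now on $\gamma>1$, i.e., $\nu>0$.

\emph{Step 2: an upper bound.} Let $\Lambda(\theta)=\log\av{c^\theta}$ and $\epsilon(\theta)=\sigma\theta^2/(4a(\gamma+\theta))$. Inequality~\eqref{eq:N} reads $\av{c^{\theta/2}}^2\geq(1-\epsilon(\theta))\av{c^\theta}$. We iterate it and use $2^j\Lambda(2^{-j}\theta)\to\theta\av{\log c}$. Provided all the numbers $\epsilon(2^{-j}\theta)$ are less than $1$, we get
\begin{equation}\label{eq:iter}
\Lambda(\theta)\leq\theta\av{\log c}-\sum_{j\geq0}2^j\log\big(1-\epsilon(2^{-j}\theta)\big).
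\end{equation}
Put $\omega=\min\{1,\nu^2\}$. Since $a\geq\max\{1,\nu^2\}\kappa$ and $\gamma=1+2\nu$,
\[
\epsilon(-2\nu)\leq\tau,\qquad \epsilon(-2\nu2^{-j})\leq\frac{\tau\omega\,4^{-j}}{1+\nu}\quad(j\geq1),\qquad \epsilon(2^{-j})\leq\frac{\tau\,4^{-j}}{4\gamma}\quad(j\geq0).
\]
Apply~\eqref{eq:iter} to both terms of $\log H=\Lambda(-2\nu)+2\nu\Lambda(1)$. The multiples of $\av{\log c}$ cancel. Using $-\log(1-s)\leq s/(1-s)$ in every term but the one containing $\epsilon(-2\nu)$, we obtain
\[
\log H\leq-\log(1-\tau)+\tau B,\qquad B\coloneqq\frac{4\omega}{4+4\nu-\omega}+\frac{4\nu}{3+8\nu}.
\]
By~\eqref{eq:Hlow} and concavity, $\tau B\geq\log(1+2\nu\tau)\geq\tau\log(1+2\nu)$.

\emph{Step 3: $B<\log(1+2\nu)$.} If $\nu\geq1$, then $B\leq\frac47+\frac12<\log3$. If $\nu\leq1$, then $4+4\nu-\nu^2\geq\frac72(1+\nu)$, so that
\[
\frac{1+\nu}{\nu}\,B\leq\frac{8\nu}7+\frac{4(1+\nu)}{3+8\nu}.
\]
The right-hand side is convex in $\nu$, and equals $\frac43$ at $\nu=0$ and $\frac{144}{77}$ at $\nu=1$. Hence $B<2\nu/(1+\nu)\leq\log(1+2\nu)$. This contradicts Step~2.
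\end{proof}

\section{Networks below the threshold}\label{sec:example}
We now show that $\Theta(\gamma)$ cannot be lowered. For identical locations, $g$ and $\kappa$ depend only on $\bar A,\rho,\gamma$, and not on the graph.

\begin{theorem}\label{th:example}
Let $\gamma,\bar A,\rho>0$ satisfy $\rho>\bar A(1-\gamma)$, and let $0<a_0<\Theta(\gamma)\kappa$. There exist a connected network of identical locations with $a\geq a_0$, a number $\sigma\in(0,\kappa)$, and a vector $k\in\R^n_+\setminus\{0\}$ with at least one zero component, such that:
\begin{enumerate}[label=(\roman*)]
\item\label{it:bal} $K(t)=\de^{(g+\sigma)t}k$ is an optimal capital path;
\item\label{it:pos} the optimal path from some strictly positive endowment reaches $k$ in finite time.
\end{enumerate}
If $a_0\geq\kappa$, which is possible exactly when $\gamma>3$, then $\sigma$ can be prescribed arbitrarily in $(a_0/\nu^2,\kappa)$.
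\end{theorem}

Since $g+\kappa=\bar A$, in the last case the growth rate can be arbitrarily close to that of an economy without consumption. We first reduce the theorem to an algebraic system.

\begin{lemma}\label{lem:static}
On a network of identical locations, let $\sigma\in(0,\kappa)$, $k\in\R^n_+$ and $q\in\R^n_{++}$ satisfy
\begin{equation}\label{eq:static}
(L+\kappa-\sigma)k=q^{-1/\gamma},\qquad [Lq]_i=\gamma\sigma q_i\ \text{ if }k_i>0,\qquad [Lq]_i<\gamma\sigma q_i\ \text{ if }k_i=0 .
\end{equation}
Then points~\ref{it:bal} and~\ref{it:pos} of Theorem~\ref{th:example} hold.
\end{lemma}

\begin{proof}
Since $b$ is constant and the problem is scale invariant, we may work with $x$ in place of $\de^{-gt}K$. Let $P(t)=\de^{-\gamma\sigma t}q$ for $t\geq0$, and $P(t)=\de^{-tL}q$ for $t\leq0$. Put $c=P^{-1/\gamma}$, and let $x$ solve $x'=(L+\kappa)x-c$ on $\R$, with $x(0)=k$. Then $x(t)=\de^{\sigma t}k$ for $t\geq0$. The left derivatives at $0$ are
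\[
x'(0)=\sigma k,\qquad x''(0^-)=\sigma^2k+\frac{c(0)}{\gamma q}\,(\gamma\sigma q-Lq).
\]
Thus $x_i'(0)=0$ and $x_i''(0^-)>0$ whenever $k_i=0$. Hence $x(t)\in\R^n_{++}$ on some interval $[-t_0,0)$.

The multiplier $\mu=-P'-LP$ vanishes for $t<0$ and equals $\de^{-\gamma\sigma t}(\gamma\sigma q-Lq)$ for $t>0$. Since $\kappa+(\gamma-1)\sigma>0$, the value is finite and $\de^{-\kappa t}\av{P,x}\to0$. We conclude by applying Lemma~\ref{lem:suff} with initial times $0$ and $-t_0$.
\end{proof}

\subsection{The case of a large gap}
Here $\kappa\leq a_0<\nu^2\kappa$. Fix $\sigma\in(a_0/\nu^2,\kappa)$ and put $\varepsilon=\kappa-\sigma$, so that $0<\varepsilon<a_0$.

The network consists of a large core, followed by a long chain of classes of geometrically decreasing size. The last class has no capital and is also joined directly to the core by very weak edges. Its marginal utility is so high that the planner speeds up accumulation in the core in order to supply it through these edges. The chain provides the spectral gap, but the capital that enters it is consumed on the way.

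\emph{Step 1: an infinite chain.} For $r\in(0,1)$, let $\beta=a_0/(1-\sqrt r)^2$. On sequences indexed by $\mathbb Z$, define
\[
[\cT z]_i=\beta(z_{i-1}-z_i)+\beta r(z_{i+1}-z_i).
\]
The sequence $(y^i)_i$ is an eigenvector of $\cT$, with eigenvalue $\chi(y)=\beta(y-1)(r-1/y)$. On $(0,\infty)$ the function $\chi$ is strictly convex and tends to $+\infty$ at both ends. It vanishes at $1$ and $1/r$, and its minimum is $-a_0$. With $\ell=\gamma/(\gamma-1)$,
\[
\lim_{r\to1}\chi(r^{-\ell})=4a_0\ell(\ell-1)=\frac{\gamma a_0}{\nu^2}<\gamma\sigma .
\]
Fix a rational $r$ such that $\chi(r^{-\ell})<\gamma\sigma$. The roots $y_-<1<y_+$ of $\chi(y)=\gamma\sigma$ then satisfy $y_+>r^{-\ell}$, that is,
\begin{equation}\label{eq:key}
r\,y_+^{1-1/\gamma}>1 .
\end{equation}
Define $q_i=y_-^i+y_+^i$ and $c_i=q_i^{-1/\gamma}$. Then $\cT q=\gamma\sigma q$, the sequence $q$ is convex, and $c$ is bounded.

Since $0<\varepsilon<a_0$, the equation $\chi(1/\eta)=-\varepsilon$, i.e., $\beta\eta^2-(\beta+\beta r-\varepsilon)\eta+\beta r=0$, has two distinct roots $\eta_1,\eta_2\in(r,1)$. For $j\geq1$ let
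\[
G_j=\frac{\eta_1^j-\eta_2^j}{\beta(\eta_1-\eta_2)}>0,\qquad\text{so that}\qquad G_1=\frac1\beta,\qquad\sum_{j\geq1}G_j=\frac1{\beta(1-\eta_1)(1-\eta_2)}=\frac1\varepsilon .
\]
For a bounded sequence $\varphi$, put $[G\varphi]_i=\sum_{j\geq1}G_j\varphi_{i+j}$. The recurrence satisfied by $G_j$ gives $(\cT+\varepsilon)G\varphi=\varphi$.

\emph{Step 2: the position of the core.} Let $z=Gc$, so that $\varepsilon z_i$ is an average of $c_{i+1},c_{i+2},\dots$. For large $i$ the sequence $c$ is strictly decreasing, hence $\varepsilon z_i<c_i$. As $i\to-\infty$ we have $c_{i+j}/c_i\to y_-^{-j/\gamma}>1$, and Fatou's lemma gives $\liminf\varepsilon z_i/c_i>1$. Thus there is a largest index at which $\varepsilon z_i>c_i$. We shift the sequences $q,c,z$ so that this index is $0$. We claim that
\begin{equation}\label{eq:core}
\varepsilon z_0>c_0,\qquad\varepsilon z_1\leq c_1,\qquad q_0>q_1,\qquad z_0>z_1 .
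\end{equation}
The first two inequalities hold by construction. If $q_1\geq q_0$, convexity would give $c_j\leq c_0$ for all $j\geq1$, and so $\varepsilon z_0\leq c_0$. This proves the third. The fourth follows from the telescoping sum
\[
\beta r(z_0-z_1)=\sum_{i\geq1}r^i[\cT z]_i=\sum_{i\geq1}r^i(c_i-\varepsilon z_i)>0 .
\]
Fix a positive integer $M$ such that
\begin{equation}\label{eq:M}
M(\varepsilon z_0-c_0)>\beta r(z_0-z_1).
\end{equation}

\emph{Step 3: a finite cycle of classes.} Take an integer $T\geq3$ and two parameters $\tau\in[0,\frac12]$, $\zeta\in(0,1]$. Let $k=G\varphi$, where $\varphi_i=c_i$ for $i<T$, $\varphi_T=(1-\tau)c_T$, and $\varphi_i=0$ for $i>T$. Then
\[
k_T=0,\qquad\beta k_{T-1}=(1-\tau)c_T,\qquad k_i>0\ \text{ and }\ [(\cT+\varepsilon)k]_i=c_i\quad(i<T).
\]
Moreover, $k_0\to z_0$ and $k_1\to z_1$ as $T\to\infty$, uniformly in $\tau$. Put
\[
k_*=k_1+\zeta(k_0-k_1),\qquad q_*=q_1+\zeta(q_0-q_1).
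\]
We give the classes $0,1,\dots,T$ the masses $M_0=M$ and $M_i=r^i$ for $i\geq1$. We join them by the symmetric conductances
\[
h_{01}=\frac{\beta r}{\zeta},\qquad h_{i-1,i}=\beta r^i\quad(2\leq i\leq T),\qquad h_{0T}=\frac{\tau r^Tc_T}{k_*},
\]
all the others being zero. Let $[\bar LF]_i=M_i^{-1}\sum_jh_{ij}(F_j-F_i)$.

We check~\eqref{eq:static} for $\bar L$ and the vectors $\bar k=(k_*,k_1,\dots,k_T)$ and $\bar q=(q_*,q_1,\dots,q_T)$. For $1\leq i<T$ we have $[\bar L\bar k]_i=[\cT k]_i$ and $[\bar L\bar q]_i=[\cT q]_i$, so both equations hold. At the last class, $[\bar L\bar k]_T=\beta k_{T-1}+\tau c_T=c_T$. If $T$ is large, then $q_T>\max\{q_0,q_{T-1}\}$, and so $[\bar L\bar q]_T<0$. The two equations at the core read
\begin{align}
M(\varepsilon k_*-q_*^{-1/\gamma})&=\beta r(k_0-k_1)+\tau r^Tc_T,\label{eq:c1}\\
M\gamma\sigma q_*+\beta r(q_0-q_1)&=\tau r^Tc_T\,\frac{q_T-q_*}{k_*}.\label{eq:c2}
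\end{align}

\emph{Step 4: the choice of the parameters.} Let $T$ be large. By~\eqref{eq:core} and~\eqref{eq:M}, for every $\tau\in[0,\frac12]$ the left-hand side of~\eqref{eq:c1} is strictly increasing in $\zeta$. It is smaller than the right-hand side at $\zeta=0$ and larger at $\zeta=1$. Hence~\eqref{eq:c1} has a unique solution $\zeta(\tau)\in(0,1)$, which depends continuously on $\tau$.

Insert $\zeta(\tau)$ in~\eqref{eq:c2}. The left-hand side is positive and bounded uniformly in $T$ and $\tau$. The right-hand side vanishes at $\tau=0$. At $\tau=\frac12$ it is at least $r^Tc_T(q_T-q_0)/(2z_0)$, which tends to $+\infty$ with $T$, by~\eqref{eq:key}. For large $T$, the intermediate value theorem therefore gives $\tau\in(0,\frac12)$ for which both equations hold. We fix these values of $T,\tau,\zeta$.

\emph{Step 5: the spectral gap.} Given $F\in\R^{T+1}$, put $\xi_i=r^{i/2}(F_i-F_0)$, so that $\xi_0=0$. By $\zeta\leq1$ and the triangle inequality,
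\[
\sum_{i<j}h_{ij}(F_i-F_j)^2\geq\beta\sum_{i=1}^T(\xi_i-\sqrt r\,\xi_{i-1})^2\geq\beta(1-\sqrt r)^2\sum_{i=1}^T\xi_i^2=a_0\sum_{i=0}^TM_i(F_i-F_0)^2 .
\]
The last sum does not increase if $F_0$ is replaced by the weighted mean of $F$. Hence the spectral gap of $-\bar L$ is at least $a_0$.

\emph{Step 6: identical locations.} The masses are rational, so we can choose an integer $R\geq1$ such that all the numbers $n_i=RM_i$ are integers. Replace class $i$ by $n_i$ nodes. Give weight $Rh_{ij}/(n_in_j)$ to each pair of nodes in distinct classes $i$ and $j$, and weight $a_0/n_i$ to each pair of nodes within class $i$. This graph is connected.

On vectors that are constant on each class, its Laplacian $L$ acts as $\bar L$. Thus $\bar k$ and $\bar q$ lift to a solution of~\eqref{eq:static}, whose capital vanishes exactly on class $T$. A vector supported on class $i$ and with zero sum is an eigenvector of $-L$, with eigenvalue $a_0+M_i^{-1}\sum_jh_{ij}$. These two kinds of vectors span $\R^n$, so $a\geq a_0$ by Step~5. Lemma~\ref{lem:static} now gives Theorem~\ref{th:example} for $a_0\geq\kappa$.

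\subsection{The two-nodes case}
It remains to treat $a_0<\kappa$. Take two nodes joined by the weight $w=a_0/2$, so that $a=a_0$, and let $k=(1,0)$. The first equation in~\eqref{eq:static} prescribes $q^{-1/\gamma}=(\kappa-\sigma-w,w)$. The equation $[Lq]_1=\gamma\sigma q_1$ becomes
\[
\Big(\frac{\kappa-\sigma-w}{w}\Big)^\gamma=1+\frac{\gamma\sigma}{w}.
\]
Comparing the two sides at $\sigma=0$ and at $\sigma=\kappa-2w$, we find a solution $\sigma\in(0,\kappa-2w)$. For this $\sigma$ we have $q_2>q_1$, hence $[Lq]_2<0$. Lemma~\ref{lem:static} applies, and the proof of Theorem~\ref{th:example} is complete.\qed

\section{Convergence of optimal paths}\label{sec:conv}
Theorem~\ref{th:balanced} does not exclude optimal paths that oscillate forever. We now rule them out, under the condition given by the constant $\Theta^*$ in~\eqref{eq:Theta}.

\begin{theorem}\label{th:conv}
Suppose that Assumption~\ref{ass:main} holds and that $a>\Theta^*(\gamma)\kappa$. Then every optimal path follows the explicit rule from some finite time on, and $\de^{-gt}K(t)$ converges to a positive multiple of $b$ as $t\to+\infty$.
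\end{theorem}

\begin{proof}
In Steps 1--3 we show that $X$ is bounded. For $\gamma>1$ we do so by bounding its growth rate by a fraction of the growth rates of quantities that are themselves dominated by $X$. We repeatedly use that the integral of the derivative of a non-decreasing function is at most its increment. Differential inequalities are meant almost everywhere.

\emph{Step 1: $\gamma\leq1$.} By Jensen's inequality and~\eqref{eq:budget}, $\kappa Y\leq(\kappa m)^{1-\gamma}$. Hence~\eqref{eq:X} gives first $\av{c,x}\geq\kappa m^2$, and then $X'/X\leq(\kappa-a)D(x)\leq0$.

\smallskip
For $\gamma>1$ we put $v=c^{-\nu}$, $N=N_{1-\gamma}=\norm v^{-1/\nu}$, and $\delta=\norm v^2/Y$. Since $\norm v$ is non-increasing, $\delta\geq\kappa$. Since $v^2=cP$, we have $\av{v,x}^2\leq\av{c,x}Y$. Thus~\eqref{eq:X} and~\eqref{eq:N} give
\begin{equation}\label{eq:pair}
\frac{X'}X\leq\kappa-a\Var\hat x-\delta\av{\hat v,\hat x}^2,\qquad\qquad\frac{N'}N\geq\frac a{\nu^2}D(v).
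\end{equation}

\emph{Step 2: $1<\gamma\leq2$.} Let $z=N_1/(\kappa m)\in(0,1]$, so that $m'/m=\kappa(1-z)$. We derive two bounds. The largest eigenvalue of the quadratic form $y\mapsto\av{\one,y}^2-\av{\hat v,y}^2$ is $\sqrt{D(v)}$. As $a,\delta\geq\kappa$, \eqref{eq:pair} implies
\begin{equation}\label{eq:b1}
\frac{X'}{\kappa X}\leq\sqrt{D(v)}\leq\frac14+D(v).
\end{equation}
Next, let $\phi\in(0,1]$ be the cosine of the angle between $v$ and $\sqrt c$. The Gram matrix of the corresponding unit vectors has largest eigenvalue $1+\phi$. Their squared inner products with $\one$ therefore add up to at most $1+\phi$, which means that $1-\phi\leq D(v)+D(\sqrt c)$.

By Jensen's inequality, $\av{v,\sqrt c}=\av{c^{1-\gamma/2}}\leq N_1^{1-\gamma/2}$. Hence $\kappa Y\leq\norm v^2\leq N_1^{1-\gamma}\phi^{-2}$, and~\eqref{eq:X} gives
\[
\av{c,x}\geq\kappa m^2z^{1-1/\gamma}\phi^{2/\gamma}\geq\kappa m^2\sqrt z\,\phi^{2/\gamma}.
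\]
Using~\eqref{eq:X} again, together with $1-\phi^{2/\gamma}\leq\frac2\gamma(1-\phi)$, we get
\begin{equation}\label{eq:b2}
\frac{X'}{\kappa X}\leq(1-D(x))(1-\sqrt z\,\phi^{2/\gamma})\leq1-\sqrt z+\frac2\gamma\big(D(v)+D(\sqrt c)\big).
\end{equation}
If $z\geq\frac49$, then $1-\sqrt z\leq\frac35(1-z)$ and we use~\eqref{eq:b2}. If $z<\frac49$, then $\frac14\leq\frac35(1-z)$ and we use~\eqref{eq:b1}. In both cases, by~\eqref{eq:N} and $a\geq\kappa$,
\[
\frac{X'}X\leq\frac35\,\frac{m'}m+\frac{(\gamma-1)^2}{2\gamma}\,\frac{N'}N+\frac1{2\gamma(\gamma+1)}\,\frac{N_1'}{N_1}.
\]
The sum of the last two coefficients is convex in $\gamma$, and equals $\frac14$ at $\gamma=1$ and $\frac13$ at $\gamma=2$. So the sum $\vartheta$ of all three is at most $\frac{14}{15}$. We integrate on $[1,t]$ and use $m\leq X$ and $N\leq N_1\leq\kappa X$. This gives $\log X(t)\leq\mathrm{const}+\vartheta\log X(t)$, so $X$ is bounded.

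\emph{Step 3: $\gamma>2$.} The hypothesis says that $(a-\kappa)(2\nu+1)>\nu^2\kappa$ and $a>\nu^2\kappa$. Choose $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
(a-\kappa)(2\nu+\vartheta)\geq\nu^2\kappa,\qquad a\vartheta\geq\nu^2\kappa .
\end{equation}
Let $W=(\kappa Y)^{-1/(2\nu)}$. Then $N\leq W$ because $\delta\geq\kappa$, and $W\leq\kappa m$ by Jensen's inequality and~\eqref{eq:budget}. Moreover,
\[
\sigma\coloneqq\frac{W'}W=\frac{\delta-\kappa}{2\nu}\geq0,\qquad\delta=\kappa\de^{-2\nu y},\qquad\text{where }y\coloneqq\log\frac NW\leq0 .
\]

Let $\lambda\geq0$ be the smallest eigenvalue of the quadratic form $\xi\mapsto a\Var\xi+\delta\av{\hat v,\xi}^2$. A plane containing $\one$ and $\hat v$ is invariant for the associated operator, which has trace $a+\delta$ and determinant $a\delta(1-D(v))$ there. On the orthogonal complement the operator is $a$ times the identity. Hence $\lambda$ is the smaller root of $(a-\lambda)(\delta-\lambda)=a\delta D(v)$, and~\eqref{eq:pair} gives
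\[
\frac{X'}X\leq\kappa-\lambda,\qquad\qquad\frac{N'}N\geq S(\lambda)\coloneqq\frac{(a-\lambda)(\delta-\lambda)}{\nu^2\delta}.
\]
Suppose first that $\vartheta\sigma<\kappa$, and let $\lambda_*=\kappa-\vartheta\sigma$. Then
\[
S(\lambda_*)=\sigma\,\frac{(a-\kappa+\vartheta\sigma)(2\nu+\vartheta)}{\nu^2(\kappa+2\nu\sigma)}\geq\sigma .
\]
Indeed, the numerator minus the denominator is affine in $\sigma$, and by~\eqref{eq:theta} it is non-negative at $\sigma=0$ and at $\sigma=\kappa/\vartheta$. Since $S$ is convex, it follows that
\[
y'=\frac{N'}N-\sigma\geq S(\lambda)-S(\lambda_*)\geq\frac{\lambda_*-\lambda}{\psi},\qquad\psi\coloneqq-\frac1{S'(\lambda_*)}=\frac{\nu^2\delta}{a+\delta-2\lambda_*}>0 .
\]
Therefore
\begin{equation}\label{eq:lyap}
\frac{X'}X\leq\vartheta\,\frac{W'}W+\psi\,y' .
\end{equation}
If instead $\vartheta\sigma\geq\kappa$, then~\eqref{eq:lyap} holds with $\psi\coloneqq0$.

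The coefficient $\psi$ is a function of $y$ alone. It is non-negative, is bounded by some $\Gamma$ because $a+\delta-2\lambda_*\geq a-\kappa$, and has a single discontinuity. Let $\Psi(y)=-\int_y^0\psi\leq0$. Since $N$ and $W$ are non-decreasing, so is $\Psi(y)+\Gamma\log W$. Its derivative is $\psi y'+\Gamma\sigma$ a.e., because $y'=0$ a.e. on any level set of $y$. As $\log W$ is locally absolutely continuous, we get
\[
\int_1^t\psi\,y'\,\dd s\leq\Psi(y(t))-\Psi(y(1))\leq-\Psi(y(1)).
\]
Integrating~\eqref{eq:lyap} and using $W\leq\kappa X$, we find again $\log X(t)\leq\mathrm{const}+\vartheta\log X(t)$.

\emph{Step 4: conclusion.} Since $X$ is bounded, $m$ increases to a finite limit $m_\infty>0$, and $\av P\geq\av c^{-\gamma}\geq(\kappa m_\infty)^{-\gamma}$. By~\eqref{eq:super}, $\av P$ decreases to some $P_\infty>0$. In particular, $P$ is bounded on $[1,\infty)$. Letting $t\to\infty$ in~\eqref{eq:super} gives $P(s)\geq P_\infty\one$ for all $s$. Together with $\av P\to P_\infty$, this shows that $P\to P_\infty\one$. Hence $c-\av c\one\to0$.

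The vector $\xi=x-m\one$ solves $\xi'=(\Delta+\kappa)\xi-(c-\av c\one)$, and $\Delta+\kappa\leq\kappa-a<0$ on vectors with zero mean. Thus $\xi\to0$ and $x\to m_\infty\one$. Finally, choose $t_0$ such that $\norm{\xi(t_0)}<m(t_0)\min_i\sqrt{\pi_i}$. The explicit path~\eqref{eq:explicit} from $x(t_0)$ then stays in $\R^n_{++}$, and it is optimal by Lemma~\ref{lem:suff}. The tail of the given path is also optimal from $x(t_0)$. By uniqueness, the two coincide.
\end{proof}

\begin{remark}\label{rem:window}
Let $\gamma_0\approx3.383$ be the real root of $\gamma(\gamma-1)^2=(\gamma+1)^2$. For $\gamma\notin(2,\gamma_0)$ we have $\Theta^*(\gamma)=\Theta(\gamma)$, so Theorem~\ref{th:example} shows that the constant in Theorem~\ref{th:conv} is optimal. For $\gamma\in(2,\gamma_0)$ the optimal constant lies between $\Theta(\gamma)$ and $\Theta^*(\gamma)$, whose ratio attains its maximum $4/3$ at $\gamma=3$. We do not know its value in this interval. By Theorem~\ref{th:balanced}, a counterexample to convergence with $a>\Theta(\gamma)\kappa$ could not be a balanced path.
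\end{remark}

\appendix
\section{Proof of Proposition~\ref{prop:nec}}\label{app}
Since $J(c)$ is finite, the function $\de^{-\kappa t}\av{c^{1-\gamma}}$ is integrable. (For $\gamma=1$ this is trivial.)

\emph{Positivity.} If $\gamma\geq1$, the finiteness of $J(c)$ implies that $c(t)\in\R^n_{++}$ a.e. Let $\gamma<1$. The control $c^\circ(t)=\kappa\de^{t\Delta}x(0)$ is admissible, with state $\de^{t\Delta}x(0)$, and it is strictly positive for $t>0$. We have
\[
J((1-\epsilon)c+\epsilon c^\circ)\geq(1-\epsilon)J(c)+\epsilon^{1-\gamma}\sum_i\pi_i\int_{\{c_i=0\}}\de^{-\kappa t}u(c_i^\circ)\,\dd t .
\]
For small $\epsilon>0$ this contradicts optimality, unless all the sets $\{c_i=0\}$ are null.

\emph{Proof of~\eqref{eq:super}.} We postpone part of the consumption by a time $h>0$. Let $\eta$ be measurable, bounded and compactly supported, with $0\leq\eta\leq c/2$, and extend it by zero to negative times. For $\epsilon\in(0,1)$ put
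\[
c^\epsilon(t)=c(t)-\epsilon\eta(t)+\epsilon\,\de^{h(\Delta+\kappa)}\eta(t-h).
\]
The corresponding state is $x(t)+\epsilon\int_{t-h}^t\de^{(t-s)(\Delta+\kappa)}\eta(s)\,\dd s\geq0$, so $c^\epsilon$ is admissible. Optimality and the inequality $u(c^\epsilon)-u(c)\geq(c^\epsilon)^{-\gamma}(c^\epsilon-c)$ give
\[
\int_0^\infty\de^{-\kappa t}\av{c^\epsilon(t+h)^{-\gamma},\de^{h\Delta}\eta(t)}\,\dd t\leq\int_0^\infty\de^{-\kappa t}\av{c^\epsilon(t)^{-\gamma},\eta(t)}\,\dd t .
\]
Let $\epsilon\to0$. We use Fatou's lemma on the left and dominated convergence on the right, where $(c^\epsilon)^{-\gamma}\eta\leq2^\gamma c^{1-\gamma}$. Since $\eta$ is arbitrary and $\Delta$ is self-adjoint, we get $\de^{h\Delta}P(t+h)\leq P(t)$ for a.e.\ $t$.

By Fubini's theorem, \eqref{eq:super} holds for a.e.\ pair $s<t$. Multiplying it by $\de^{s\Delta}$, we see that each component of $\de^{t\Delta}P(t)$ agrees a.e.\ with a finite, right-continuous, non-increasing function on $(0,\infty)$. This gives a right-continuous version of $P$, locally of bounded variation. By right-continuity, \eqref{eq:super} holds for all $0<s<t$. It implies, in turn, that $P(s)\in\R^n_{++}$ for every $s>0$.

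\emph{Proof of~\eqref{eq:Y}.} Let $\varphi$ be smooth, with $\varphi(0)=0$ and $\varphi'$ compactly supported in $(0,\infty)$. The state $(1+\epsilon\varphi)x$ corresponds to the control $\tilde c=(1+\epsilon\varphi)c-\epsilon\varphi'x$. Since $P$ is locally bounded, $c$ is bounded away from zero on the support of $\varphi'$. Hence $|\tilde c-c|\leq\Gamma|\epsilon|c$ for some constant $\Gamma$. Thus $\tilde c$ is admissible for small $\epsilon$ of either sign, and we may differentiate $J(\tilde c)$ under the integral at $\epsilon=0$. By optimality and Fubini's theorem,
\[
0=\int_0^\infty\de^{-\kappa t}\big(\varphi\av{c^{1-\gamma}}-\varphi'\av{P,x}\big)\,\dd t=\int_0^\infty\de^{-\kappa t}\varphi'\,\big(Y-\av{P,x}\big)\,\dd t .
\]
As $\varphi'$ is an arbitrary test function, \eqref{eq:Y} follows.\qed

\begin{thebibliography}{99}
\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1:75--86, 1994.

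\bibitem{BCF} R.~Boucekkine, C.~Camacho, and G.~Fabbri. Spatial dynamics and convergence: the spatial AK model. \emph{J. Econom. Theory}, 148:2719--2736, 2013.

\bibitem{BFFG} R.~Boucekkine, G.~Fabbri, S.~Federico, and F.~Gozzi. Growth and agglomeration in the heterogeneous space: a generalized AK approach. \emph{J. Econ. Geogr.}, 19:1287--1318, 2019.

\bibitem{CFG} A.~Calvia, S.~Federico, and F.~Gozzi. State constrained control problems in Banach lattices and applications. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2009.11268.

\bibitem{CGL} A.~Calvia, F.~Gozzi, M.~Leocata, G.~I. Papayiannis, A.~Xepapadeas, and A.~N. Yannacopoulos. An optimal control problem with state constraints in a spatio-temporal economic growth model on networks. \emph{J. Math. Econom.}, 113, 2024. Statements are numbered as in arXiv:2304.11568.

\bibitem{DST} E.~B. Davies, B.~Simon, and M.~Taylor. $L^p$ spectral theory of Kleinian groups. \emph{J. Funct. Anal.}, 78:116--136, 1988.

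\bibitem{DFFF} F.~de~Feo, G.~Fabbri, S.~Faggian, and G.~Freni. Centralized and competitive extraction for distributed renewable resources with nonlinear reproduction. arXiv:2510.25398, 2025.

\bibitem{F16} G.~Fabbri. Geographical structure and convergence: a note on geometry in spatial growth models. \emph{J. Econom. Theory}, 162:114--136, 2016.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23:1062--1097, 2013.

\bibitem{Ricci} C.~Ricci. A non-invariance result for the spatial AK model. arXiv:2311.06811, 2023.

\bibitem{Stroock} D.~W. Stroock. \emph{An Introduction to the Theory of Large Deviations}. Springer, 1984.

\bibitem{Varopoulos} N.~Th. Varopoulos. Hardy--Littlewood theory for semigroups. \emph{J. Funct. Anal.}, 63:240--260, 1985.
\end{thebibliography}

\end{document}
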